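# Box Constraints Make Least Squares Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares problems can be solved in polylogarithmic parallel time. With bounds on the variables, the best known worst-case guarantees are about $\sqrt n$ sequential steps for interior-point methods and $\sqrt\kappa$ for the accelerated projected gradient method, where $n$ is the number of variables and $\kappa$ the condition number. Here, we show that both exponents are optimal among all parallel algorithms, unless every iterated computation on a small state admits a polynomial parallel speedup. The bound $n^{1/2-o(1)}$ holds even for banded matrices. The proof simulates $K$ steps of such a computation by $K^{2+o(1)}$ norm-preserving, nonexpansive maps of small dimension. The same simulation gives an unconditional result: reproducing $T$ stable gradient steps on smooth convex losses takes $T^{1/2-\gamma}$ rounds of parallel queries, for every $\gamma>0$, already in polylogarithmic dimension.

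## Introduction

A solver benefits from a GPU only as far as its work can be arranged in few sequential steps. Laue, Blacher, and Giesen (2022) found that box constraints get in the way. The L-BFGS-B method (Byrd et al. 1995) selects its free variables by a sequential Cauchy point computation, which dominates its running time on the GPU. They replaced this subroutine by a parallel rule, so that only the iterations themselves remain sequential. This leaves open whether a better algorithm could remove those as well, or whether the constraints force them.

The question already arises for the motivating example of that paper, the non-negative least squares problem
$$\min_x\ \|Ax-b\|^2\quad\text{s.t.}\quad x\ge0 .\tag{1}$$
We consider benign instances only. There are $n$ variables and polynomially many rows, the entries have $O(\log n)$ bits, and the condition number $\kappa$ of $A^\top A$ is polynomial in $n$. *Solving* an instance means approximating every coordinate of the minimizer within $1/20$. The *depth* of an algorithm, which may be randomized, is its parallel time on polynomially many processors.

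Without the constraint, polylogarithmic depth suffices (Csanky 1976). With the constraint, the known methods have depth $\min\{\sqrt n,\sqrt\kappa\}$, up to polylogarithmic factors.

Here, we show that this is the right answer. Some assumption is necessary, because Problem (1) has polylogarithmic depth if $\mathrm P=\mathrm{NC}$. Ours concerns the following *iteration problem*, with constants $0<\eta<1$ and $c_0$. The input is a number $K$, a string $v\in\{0,1\}^s$ with $s\le(\log K)^{2-\eta}$, and a Boolean circuit $\pi\colon\{0,1\}^s\to\{0,1\}^s$ of size at most $(\log K)^{c_0}$. The output is the first bit of the $K$-fold iterate $\pi^K(v)$.

**Hypothesis S.** *There are $\eta$ and $c_0$ such that, for every $\gamma>0$, the iteration problem cannot be solved in depth $O(K^{1-\gamma})$ on $K^{O(1)}$ processors.*

This is a worst-case form of the assumption that iterated hashing is sequential, as used for verifiable delay functions (Boneh et al. 2018), against adversaries of size subexponential in $s$. Its black-box analogue holds for a random function $\pi$.

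**Contributions.** We prove the following results.

1. We show how to simulate $K$ steps of a computation by $K^{2+o(1)}$ nonexpansive maps of small dimension, while losing only a small fraction of the signal (Theorem 2).
2. We reduce the iteration problem to sparse instances of Problem (1) with $n,\kappa\le K^{2+o(1)}$ (Theorem 5). Under Hypothesis S, depth $n^\alpha\kappa^\beta$ with $\alpha,\beta\ge0$ is therefore achievable, up to polylogarithmic factors, if and only if $\alpha+\beta\ge1/2$. Depth $n^{1/2-o(1)}$ is necessary even for bandwidth $n^{o(1)}$ (Corollary 6).
3. Without any hypothesis, we show that $T$ nonexpansive gradient steps on black-box convex losses need $T^{1/2-\gamma}$ query rounds in polylogarithmic dimension (Theorem 7).

## State of the Art

The accelerated projected gradient method solves Problem (1) in $O(\sqrt\kappa\log n)$ iterations. Path-following methods take $O(\sqrt n\log n)$ Newton steps (Monteiro and Adler 1989). See Nesterov (2004) for both bounds. Either kind of iteration has polylogarithmic depth.

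Lower bounds for parallel convex optimization are mostly stated for gradient oracles in high dimension (Nemirovski 1994; Bubeck et al. 2019; Diakonikolas and Guzmán 2019). They do not apply to Problem (1), where one round of $n+1$ gradient queries reveals the whole objective up to a constant.

Linear programming is P-hard (Dobkin, Lipton, and Reiss 1979), even if the objective value is only approximated (Serna 1991). However, these reductions rely on exact feasibility, since a violation can grow by a constant factor at every gate. Refereed games (Feige and Kilian 1997) and no-signaling proofs (Kalai, Raz, and Regev 2016) lead to robust encodings of computations as linear programs. They are the closest predecessors of our reduction, but their overhead is too large to determine an exponent.

Another line of work parallelizes an iteration over its time index (Lim et al. 2024), including proximal gradient iterations (Araújo, Krzysik, and De Sterck 2026). Gonzalez et al. (2025) obtain polylogarithmic time under contraction and regularity assumptions. Hardness results are known for online gradient descent on the hinge loss (Chatziafratis, Roughgarden, and Wang 2019) and for nonlinear recurrent networks (Merrill et al. 2026). In both cases, the updates can expand distances. Theorem 7 concerns updates that cannot.

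Several of our ingredients are known:

- The encodings are fingerprint states (Buhrman et al. 2001).
- Reading a low-degree extension along curves is standard for probabilistically checkable proofs (Arora et al. 1998).
- Recursive checkpoints appear in Bennett (1989).
- Lemma 1(b) is a conic version of the constructive Kirszbraun extension (Bauschke and Wang 2010).
- Lemma 4 is a quantitative version of the passage from monotone complementarity problems to convex quadratic programs (Cottle, Pang, and Stone 1992).

The exponent $1/2$ comes from the recycling scheme in Algorithm 1 and from the label code in Lemma 3.

## Algorithm

Here, we present the simulation. A nonexpansive map cannot restore a signal that has been lost. Hence, a simulation that loses a constant fraction in every step ends with an exponentially small signal. We arrange for the lost part to remember the input of the step, so that it can be used for another attempt.

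**Notation.** Logarithms are binary and $[k]=\{1,\dots,k\}$. We write $e_a$ for a standard basis vector, $\oplus$ for concatenation, and $\otimes$ for the tensor product. Fixed reorderings of coordinates are suppressed. The *weight* of a vector is its squared Euclidean norm.

An *encoding* is a family of unit vectors $x_w=\bigoplus_p c_p\,e_{a_p(w)}$ whose coefficients $c_p\ge0$ do not depend on $w$. Its *overlap* is $\max_{w\ne w'}\langle x_w,x_{w'}\rangle$.

For a closed convex cone $C$ with polar cone $C^\circ$, the *reflection* $2P_C-I=P_C-P_{C^\circ}$ is nonexpansive, norm-preserving, and positively homogeneous. Here, $P_C$ is the projection onto $C$. By Moreau's decomposition, the reflection maps $y+z$ to $y-z$ whenever $y\in C$ and $z\in C^\circ$ are orthogonal. The reflection for a half-space is the *fold* $x\mapsto x-2\langle a,x\rangle_+\,a$ with unit normal $a$.

A *network* is a sequence of reflections, each acting on a subset of the coordinates. Its *length* is the number of reflections and its *width* is the number of coordinates. It *realizes $x_w\mapsto y_w$ with loss $\delta$* if the following holds for every $w$. Started with $x_w$ on its input coordinates and zeros elsewhere, it ends with
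$$\sqrt{1-\delta}\,y_w\oplus\sqrt\delta$$
on its output coordinates and zeros elsewhere. The last output coordinate is the *flag*. The number $\delta$ must not depend on $w$.

By homogeneity, a network can be called on any non-negative multiple of $x_w$, including zero. Since it clears its workspace, all calls can share one workspace. If every call gets a private workspace instead, then reflections on disjoint coordinates can run simultaneously. The *height* of a network is the number of layers in this second form.

### Elementary Operations

Let $x\ne y$ have equal norms. The fold whose normal points along $x-y$ maps $x$ to $y$, and it fixes every $z$ with $\langle z,x\rangle\le\langle z,y\rangle$.

Suppose that the $x_w$ are orthonormal and the $y_w$ are non-negative unit vectors on other coordinates. Then the fold for $(x_w,y_w)$ fixes $x_{w'}$ and $y_{w'}$ for all $w'\ne w$. Hence, applying these folds one after another realizes $x_w\mapsto y_w$ without loss. We call this a *lookup*.

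Lookups on single coordinates or blocks give the following lossless operations on non-negative vectors $x$. Each has length polynomial in the dimensions.

- *Split* $x$ into $\sqrt t\,x\oplus\sqrt{1-t}\,x$ for a fixed $t$, or *join* these two parts.
- *Erase* a label, that is, map $e_a\otimes x$ to $x$.
- *Discard* an encoding, that is, map $x_w$ to the scalar $1$.

When networks are composed and their flags are joined, the total loss is at most the sum of the losses. If the output is an encoding, then splitting and discarding raises the loss to any larger value.

Finally, let a network realize $x_w\mapsto y_w$ with loss $\delta$, and let $z\ge0$. Calling the network once for every coordinate of $z$ maps
$$z\otimes x_w\ \mapsto\ \sqrt{1-\delta}\,(z\otimes y_w)\ \oplus\ \sqrt\delta\,z .\tag{2}$$
We call this *branching* on $z$. Note that the flags of the calls retain $z$.

**Lemma 1.** *Let $(x_w)_{w\in\Omega}$ be an encoding with overlap at most $c\le1/4$, and let the $y_w$ be non-negative unit vectors. Then $x_w\mapsto y_w$ is realized*

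*(a) with loss $4c$ by a number of folds that is polynomial in $|\Omega|$ and the dimensions, and*

*(b) with loss $c$ by a single reflection.*

*Proof.* (a) Splitting and discarding gives $x'_w=\sqrt{1-c}\,x_w\oplus\sqrt c$. Let $y'_w=\sqrt{1-4c}\,y_w\oplus2\sqrt c$, where $x'_w$ and $y'_w$ share only the flag coordinate. For $w'\ne w$ we have
$$\langle x'_{w'},x'_w\rangle\le2c=\langle x'_{w'},y'_w\rangle,\qquad\langle y'_{w'},x'_w\rangle=2c\le\langle y'_{w'},y'_w\rangle .$$
Hence, the fold that maps $x'_w$ to $y'_w$ fixes $x'_{w'}$ and $y'_{w'}$. We apply these folds one after another.

(b) Let $y'_w=\sqrt{1-c}\,y_w\oplus\sqrt c$, and let $C$ be the cone generated by all $(x_w,y'_w)$. We have $\langle x_w,x_{w'}\rangle\le\langle y'_w,y'_{w'}\rangle$, with equality for $w'=w$. Hence, $(x_w,-y'_w)$ lies in $C^\circ$ and is orthogonal to $(x_w,y'_w)$. The reflection therefore maps $(x_w,0)$ to $(0,y'_w)$. ∎

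### Recycling the Loss

Fix $\pi\colon\{0,1\}^s\to\{0,1\}^s$ and integers $H\ge1$, $k\ge2$, and $m$, where $k$ divides $m$. A *word* $w=(v,v_1,\dots,v_H)$ consists of a state $v$ and $H$ checkpoint slots of $s$ bits each. We write $\pi w$ for the word in which $v$ is replaced by $\pi(v)$.

We use two encodings of words. The first one, $\varphi$, carries the computation. The second one is the *label code*
$$\chi(w)=m^{-1/2}\bigoplus_{j\in[k],\ i\in[m/k]}e_{G_{j,i}(w)},$$
given by $m$ functions $G_{j,i}$ with values in $[m]$. Let $\varepsilon=1/(32k)$. For now, we assume the following three primitives.

- **Step** realizes $\varphi(w)\mapsto\varphi(\pi w)$ with loss at most $1/(4k)$.
- **Write** realizes $\varphi(w)\mapsto e_{g(w)}\otimes\varphi(h(w))$ with loss at most $\varepsilon$. We need it for functions $g,h$ that copy or clear slots and evaluate at most one $G_{j,i}$. The label may be absent.
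- **Read** realizes $\chi(w)\mapsto\varphi(w)$ with loss at most $\varepsilon$.

We construct networks $\Gamma_\ell$ that realize $\varphi(w)\mapsto\varphi(\pi^{k^\ell}w)$ with loss at most $1/(4k)$, for all words whose slots $1,\dots,\ell$ are zero. The network $\Gamma_0$ is Step.

For $\ell\ge1$, let $w^0$ be the word $w$ with its state copied into slot $\ell$, and let $w^j=\pi^{jk^{\ell-1}}w^0$. The checkpoint allows us to recover $w$ from every $w^j$ without using $\pi$. Hence, $\Gamma_{\ell-1}$ followed by Write gives a network $N_{j,i}$ that realizes
$$\varphi(w^{j-1})\mapsto e_{G_{j+1,i}(w)}\otimes\varphi(w^j)\quad\text{for }j<k,\qquad\varphi(w^{k-1})\mapsto\varphi(\pi^{k^\ell}w)\quad\text{for }j=k .$$
Its loss is at most $1/(4k)+\varepsilon\le1/(2k)$. We raise it to exactly $1/(2k-j+1)$.

> **Algorithm 1:** The network $\Gamma_\ell$
>
> **Input:** a copy of $\varphi(w)$
>
> 1. Repeat Lines 2–6 exactly $J=\lceil\log 8k\rceil$ times.
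> 2. Split the current copy into $m/k$ threads of equal weight.
> 3. In every thread $i$, write $e_{G_{1,i}(w)}\otimes\varphi(w^0)$ with loss exactly $\varepsilon$.
> 4. For $j=1,\dots,k$ and every thread $i$: apply $N_{j,i}$, branching on the label $e_{G_{j,i}(w)}$. Erase this label from the output, but keep the $m$ flags separate.
> 5. Join the outputs of the threads and set the result aside.
> 6. Apply Read to the flags of Line 4. This gives the new current copy.
> 7. Discard the current copy. Join the $J$ results, and join all remaining flags.

**Theorem 2.** *Suppose that $m\le B$ and that the primitives have length and width at most $B$. Then $\Gamma_H$ realizes $\varphi(w)\mapsto\varphi(\pi^{k^H}w)$ with loss at most $1/(4k)$ for all $w=(v,0,\dots,0)$. It has*
$$\text{length }(Jm^2)^HB^{O(1)},\qquad\text{width }H\,B^{O(1)},\qquad\text{height }(Jk)^HB^{O(1)} .$$
*Apart from the primitives, it consists of folds that depend only on the dimensions, coefficients, and losses involved.*

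*Proof.* We use induction over $\ell$. Consider one repetition that starts with weight one, and measure the weights in a thread relative to its weight after Line 3.

Before iteration $j$ of Line 4, the thread has relative weight $(2k-j+1)/(2k)$. By Equation (2), iteration $j$ leaves a multiple of $e_{G_{j,i}(w)}$ of relative weight exactly $1/(2k)$ in its flags. Hence, each of the $m$ flag blocks has absolute weight $(1-\varepsilon)/(2m)$. Together, the blocks form the vector $\sqrt{(1-\varepsilon)/2}\,\chi(w)$, which is a valid input for Read. The result of Line 5 is $\sqrt{(1-\varepsilon)/2}\,\varphi(\pi^{k^\ell}w)$.

Thus, a repetition loses at most a $2\varepsilon$ fraction of its weight, in Lines 3 and 6, and passes at most half of its weight on to the next repetition. None of these weights depends on $w$. The total loss is at most
$$4\varepsilon+2^{-J}\le\frac1{4k}.$$

The network $\Gamma_\ell$ calls $\Gamma_{\ell-1}$ exactly $J\cdot(m/k)\cdot k\cdot m=Jm^2$ times. These calls fall into $Jk$ consecutive groups, and the calls within a group have disjoint inputs and outputs. Everything else has length and width $B^{O(1)}$. Hence, one level multiplies the length by $Jm^2$ and the height by $Jk$, and adds $B^{O(1)}$ to the length, width, and height. ∎

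The $k$ consecutive calls in a thread use different positions of the same codeword $\chi(w)$. For this reason, $k$ steps cost only about $m^2$ calls in total. If $m=k^{1+o(1)}$, then $K$ steps cost $K^{2+o(1)}$ calls.

## Complete Reduction

It remains to implement the primitives by folds and to express a network of folds as an instance of Problem (1).

### Implementing the Primitives

**Lemma 3.** *For every instance of the iteration problem, there are a unit start vector and a network of folds with length $K^{2+o(1)}$, width $K^{o(1)}$, and height $K^{1+o(1)}$ with the following property. A designated coordinate of the final vector is $0$ if the answer is $0$, and at least $1/\sqrt2$ if the answer is $1$.*

*Proof.* Let $L=\log K$ be large. We add a counter to the state that stops the computation after $K$ steps. Then $s\le2L^{2-\eta}$, and we may simulate any number of steps that is at least $K$. Set
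$$M=2^{\lceil L^{\eta/8}\rceil},\qquad u=\lceil L^{1-3\eta/8}\rceil,\qquad\sigma=\lceil L^{1-\eta/4}\rceil,$$
$$m=M^u,\qquad k=M^{\lfloor(1-L^{-\eta/16})u\rfloor},\qquad q=m^2,\qquad H=\lceil L/\log k\rceil .$$
Both $\log m$ and $\log k$ equal $(1+o(1))L^{1-\eta/4}$. Hence, $H=O(L^{\eta/4})$, and a word has $s(H+1)=O(L^{2-3\eta/4})$ bits.

*The encoding $\varphi$.* We store a word, padded with zeros, in a memory of $2^r$ bits indexed by $\{0,1\}^r$. Here, $r=O(\log L)$ is large enough to provide scratch space for all circuits below. For a memory content $w$, let $f_w\colon\mathbb F_q^r\to\mathbb F_q$ be its multilinear extension, and let
$$\varphi(w)=q^{-r/2}\bigoplus_{p\in\mathbb F_q^r}e_{f_w(p)} .$$

*Write and Step.* First, suppose that $g$ is a single bit, and that $g$ and $h$ read and change only three memory cells $p_1,p_2,p_3$. Fix distinct nonzero $t_1,t_2,t_3\in\mathbb F_q$. For $p\in\mathbb F_q^r$, let $C_p$ be the curve of degree at most three with $C_p(0)=p$ and $C_p(t_i)=p_i$.

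For $t\notin\{t_1,t_2,t_3\}$, the map $p\mapsto C_p(t)$ is a nonzero scaling followed by a translation, and thus a bijection. Hence, splitting every block of $\varphi(w)$ into $q-3$ equal parts gives
$$q^{-r/2}\bigoplus_p\Big((q-3)^{-1/2}\bigoplus_{t\notin\{t_1,t_2,t_3\}}e_{f_w(C_p(t))}\Big).$$
The inner vector encodes the univariate polynomial $f_w\circ C_p$ of degree at most $3r$. There are at most $q^{3r+1}$ such polynomials, and the overlap is at most $3r/(q-3)$.

This polynomial determines $f_w(p)$ and the three cells. Since $f_w$ is linear in the cells, it also determines $g(w)$ and $f_{h(w)}(p)$. For every $p$, we apply Lemma 1(a) with the target $e_{g(w)}\otimes e_{f_{h(w)}(p)}$, and we join the flags. This realizes $\varphi(w)\mapsto e_{g(w)}\otimes\varphi(h(w))$ with loss $12r/(q-3)$ and length $q^{O(r)}$.

Now, let $g$ and $h$ have circuits of size $L^{O(1)}$, where $g$ takes at most $m$ values. We evaluate the circuits gate by gate in the scratch space. We then emit the bits of $g(w)$ one at a time, always branching on the bits emitted so far. Finally, we copy $h(w)$ into place and clear all other cells. After erasing the labels from the flags, the loss is $L^{O(1)}/q\le\varepsilon/2$. This gives Write, and it gives Step for $h=\pi$.

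*The label code.* Applying Lemma 1(a) to $\chi$ directly would take one fold per word, which is too many. We therefore build $\chi$ from factors that can be read separately.

Let $u_0=\lceil s(H+1)/\sigma\rceil$, so that $u_0=O(L^{-\eta/8})\,u$. Encode $w$ by a Reed–Solomon code over $\mathbb F_{2^\sigma}$ of length $u$ and dimension $u_0$. This gives symbols $z_1,\dots,z_u\in\{0,1\}^\sigma$, any $u_0$ of which determine $w$. For a symbol $z$, let $P_z$ be the polynomial over $\mathbb F_M$ whose coefficients are the bits of $z$. Let
$$\psi(z)=M^{-1/2}\bigoplus_{t\in\mathbb F_M}e_{P_z(t)},\qquad\chi(w)=\psi(z_1)\otimes\dots\otimes\psi(z_u).$$
The overlap of $\psi$ is at most $\sigma/M$. The encoding $\chi$ has $m=M^u$ blocks of equal weight, one for each $(t_1,\dots,t_u)\in\mathbb F_M^u$. The label of such a block is $(P_{z_1}(t_1),\dots,P_{z_u}(t_u))$. It takes one of $m$ values and has a circuit of size $L^{O(1)}$. Hence, $\chi$ has the required form.

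*Read.* By splitting, we pass from $\chi(w)$ to $\varphi(0)\otimes\chi(w)$. Let $\rho=4\sigma/M$. We process the factors in order. After $j$ factors, the vector is
$$\bigoplus_{E\subseteq[j]}\sqrt{\rho^{|E|}(1-\rho)^{j-|E|}}\ \ \varphi(w_{j,E})\otimes\psi(z_{j+1})\otimes\dots\otimes\psi(z_u).$$
Here, the memory $w_{j,E}$ holds each $z_i$ with $i\in[j]\setminus E$ in cells reserved for it, and is zero elsewhere.

To process the next factor, we branch on the other factors and use Lemma 1(a) to map $\psi(z_{j+1})$ to $\sqrt{1-\rho}\,e_{z_{j+1}}\oplus\sqrt\rho$. The flag part is the summand for $E\cup\{j+1\}$. In the other part, we must write $z_{j+1}$ into its empty cells. This changes the value of the multilinear extension at $p$ by an amount that depends only on $z_{j+1}$ and $p$. Hence, a lookup in each block $p$ performs the update and removes $e_{z_{j+1}}$, without loss.

At the end, consider a set $E$ with $|E|\le u-u_0$. A circuit of size $L^{O(1)}$ computes $w$ from $w_{u,E}$, so Write turns this summand into a multiple of $\varphi(w)$. We join these summands and discard the others. The discarded weight is at most
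$$2^u\rho^{\,u-u_0}=m^{-1+O(L^{-\eta/8}\log L)}\le\varepsilon/2,$$
where the last step uses $k\le m^{1-L^{-\eta/16}}$. Thus, Read has loss at most $\varepsilon$.

*Size.* All primitives have length and width polynomial in $q^r$, $2^u$, and $2^\sigma$. Hence, we can take
$$B=2^{O(L^{1-\eta/4}\log L)}=K^{o(1)}.$$
Moreover, $K\le k^H\le kK$, $m=k^{1+o(1)}$, and $J^H=K^{o(1)}$. Theorem 2 now gives the claimed length, width, and height.

We start from $\varphi(v,0,\dots,0)$ and apply $\Gamma_H$. We then write the answer as a label and discard the factor $\varphi$. The total loss is at most $1/2$, and the designated coordinate is the one for the label $1$. ∎

### From Folds to Least Squares

**Lemma 4.** *Consider $T$ folds, each acting on at most $W$ coordinates, that are arranged in $\Delta\ge2$ layers and applied to a unit vector. There is an instance of Problem (1) with at most $T(W+1)$ variables, $O(W)$ nonzeros per row and column, and $\kappa\le15\Delta^2$ with the following property. If a fold in layer $\ell$ has normal $a$ and receives the input $x$, then one coordinate of the minimizer equals $(1-1/\Delta)^\ell\langle a,x\rangle_+$.*

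*Proof.* For fold $j$ with normal $a_j$, we introduce variables $\xi_j,\zeta_j\ge0$ and a vector $y_j\in a_j^\perp$, given by its coordinates in an orthonormal basis. Let
$$\mathrm{in}_j=y_j+(\xi_j-\zeta_j)a_j,\qquad\mathrm{out}_j=y_j-(\xi_j+\zeta_j)a_j .$$
If $\xi_j\zeta_j=0$, then $\xi_j=\langle a_j,\mathrm{in}_j\rangle_+$ and $\mathrm{out}_j$ is the fold of $\mathrm{in}_j$. In general, we have
$$\|\mathrm{out}_j\|^2-\|\mathrm{in}_j\|^2=4\xi_j\zeta_j,\qquad\|\mathrm{out}_j\|^2+\|\mathrm{in}_j\|^2=2\big(\|y_j\|^2+\xi_j^2+\zeta_j^2\big).\tag{3}$$

A *wire* $\omega$ follows one coordinate from the start vector or from a fold to the next fold that acts on this coordinate, if there is one. Let $o_\omega$ be the value at its beginning, which is a constant or an entry of some $\mathrm{out}_j$. Let $i_\omega$ be the entry of $\mathrm{in}_{j'}$ at its end.

Let $\theta=1-1/\Delta$. For a wire from layer $\ell$ to layer $\ell'$, let $\theta_\omega=\theta^{\ell'-\ell}\le\theta$, where the start vector has layer $0$. The objective function is $\sum_\omega Q_\omega$, where
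$$Q_\omega=o_\omega^2-i_\omega^2+2\Delta\,(i_\omega-\theta_\omega o_\omega)^2$$
for a wire that ends in a fold, and $Q_\omega=o_\omega^2$ otherwise.

By Equation (3), the objective equals a constant plus
$$4\sum_j\xi_j\zeta_j+2\Delta\sum_\omega(i_\omega-\theta_\omega o_\omega)^2 .$$
This expression is non-negative on the feasible set. By homogeneity, it vanishes for the true run of the network when layer $\ell$ is scaled by $\theta^\ell$. Hence, this scaled run is a minimizer.

It remains to bound the curvature. Fix a wire that ends in a fold, drop its index, and let $\tau=i-\theta_\omega o$. From $|i|\le\theta|o|+(1-\theta)\Delta|\tau|$ and the convexity of the square, we get $i^2\le\theta o^2+\Delta\tau^2$. We also have $o^2+i^2\le3o^2+2\tau^2$. Hence,
$$\frac{o^2+i^2}{3\Delta}\ \le\ \frac{o^2}\Delta+\Delta\tau^2\ \le\ Q_\omega\ \le\ (4\Delta+1)(o^2+i^2).$$
Thus, $Q_\omega$ is a positive definite form in $(o,i)$. It is a sum of two squares, which give two rows of $A$. Every other wire gives one row.

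To obtain the quadratic part of the objective, we set the start vector to zero. Summing over all wires and using Equation (3) then gives $\kappa\le3\Delta(4\Delta+1)\le15\Delta^2$. In particular, the minimizer is unique.

Finally, the coordinates of the $y_j$ lie in $[-1,1]$ at the minimizer. After shifting them by one, we may require all variables to be non-negative. ∎

**Theorem 5.** *In depth $(\log K)^{O(1)}$ on $K^{O(1)}$ processors, the iteration problem reduces to solving a single instance of Problem (1) with $n\le K^{2+o(1)}$ variables and $n^{o(1)}$ nonzeros per row and column. The instance can be chosen to have either one of the following properties:*

*(a) $\kappa\le K^{2+o(1)}$, or*

*(b) $A^\top A$ has bandwidth $n^{o(1)}$, and $\kappa=O(n^2)$.*

*Proof.* Take the network of Lemma 3 and append a fold whose normal is the basis vector of the designated coordinate. Let $T$, $W$, and $\Delta$ be the length, width, and height. Note that $T\ge K$.

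For (a), we apply Lemma 4 to the form with private workspaces, which has $\Delta\le K^{1+o(1)}$ layers.

For (b), we use the shared workspace, give each fold its own layer, and let it act on all $W$ coordinates. Then wires connect only consecutive folds. Hence, $A^\top A$ is block tridiagonal with blocks of size $W+1$, and $\kappa\le15T^2$.

In both cases, the variable $\xi$ of the last fold is $0$ if the answer is $0$, and at least $1/(4\sqrt2)>1/6$ otherwise. The data, the minimizer, and the inverse of the smallest eigenvalue of $A^\top A$ are polynomially bounded. Hence, rounding the nonzero entries to $O(\log n)$ bits moves the minimizer by at most $1/100$ and at most doubles $\kappa$. An approximation within $1/20$ still reveals the answer.

The coordinates, the layer, and each entry of the normal of a fold are obtained from its index by descending the recursion. This takes finite field arithmetic, circuit evaluations, and square roots on $(\log K)^{O(1)}$ bits, and it can be done for all folds simultaneously. The same holds for the entries of the start vector. The wires are found by sorting, and Householder matrices provide the bases of the spaces $a_j^\perp$. Hence, the instance can be built in polylogarithmic depth. ∎

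**Corollary 6.** *Assume Hypothesis S, and let $\alpha,\beta\ge0$. Problem (1) can be solved in depth $n^\alpha\kappa^\beta(\log n)^{O(1)}$ if and only if $\alpha+\beta\ge1/2$. For every $\gamma>0$, depth $O(n^{1/2-\gamma})$ is impossible even for bandwidth $n^{o(1)}$.*

*Proof.* If $\alpha+\beta\ge1/2$, then $\min\{\sqrt n,\sqrt\kappa\}\le n^\alpha\kappa^\beta$, and the known methods suffice. If $\alpha+\beta<1/2$, then by Theorem 5(a) such a solver would solve the iteration problem in depth $K^{2(\alpha+\beta)+o(1)}$. The last claim follows in the same way from Theorem 5(b). ∎

The corollary places no restriction on how a solver uses the matrix. It covers quasi-Newton, active-set, splitting, and interior-point methods, with any memory size or preconditioner. Under Hypothesis S, if the iterations of a method have polylogarithmic depth, then it needs $n^{1/2-o(1)}$ of them in the worst case.

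## Unconditional Lower Bound

In the black-box setting, no hypothesis is needed and the dimension can be polylogarithmic. Let $f_1,\dots,f_T\colon\mathbb R^d\to\mathbb R$ be convex functions with $1$-Lipschitz gradients, and consider the loop
$$x^t=x^{t-1}-2\nabla f_t(x^{t-1}).\tag{4}$$
The step size $2$ is the largest one for which all such updates are nonexpansive. Every network is a loop of this form, because the function $\frac12\operatorname{dist}(x,C)^2$ has the gradient $P_{C^\circ}x$. A *query* returns the value and the gradient of one $f_t$ at one point.

**Theorem 7.** *Let $0<\gamma<1/2$. For all large $T$, there are a dimension $d=(\log T)^{O(1/\gamma)}$, a unit vector $x^0$, and a distribution over Loops (4) with the following property. Every randomized algorithm that uses at most $T^{1/2-\gamma}$ rounds of $T^{O(1)}$ queries returns a point within distance $1/2$ of $x^T$ with probability $o(1)$.*

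*Proof.* Let $K_0=2T^{1/2-\gamma}$, $L=\log K_0$, $s=\lceil L^2\rceil$, and $a=2/\gamma$. Choose powers of two $k\in[L^a,2L^a]$ and $m\in[300kL^3,600kL^3]$. Let $H=\lceil L/\log k\rceil$ and $K=k^H\ge K_0$.

A word has at most $L^3$ bits, which we use as the coefficients of a polynomial over $\mathbb F_m$. Let the $G_{j,i}(w)$ be the $m$ values of this polynomial, and let $\varphi=\chi$. The overlap is at most $c=1/(300k)$. Hence, Read is trivial and Lemma 1(b) gives Write. Neither depends on $\pi$. We need a Step primitive whose queries reveal little about $\pi$.

*A lossy step.* Let $\vartheta=10^\circ$ and $\nu=(\cos2\vartheta)^{-1/2}$. Define
$$p^\pm_w=\nu\big(\cos\vartheta\,\varphi(w),\ \pm\sin\vartheta\,\varphi(\pi w)\big).$$
Let $C$ be the convex cone generated by $C_0=\{(t,z):\nu\|z\|\le t\}$ and all vectors $(1,p^+_w)$.

We have $\|p^-_w\|=\nu$ and $\langle p^-_w,p^+_w\rangle=1$. For $w'\ne w$, we have $\langle p^-_w,p^+_{w'}\rangle\le\nu^2c<1$. Hence, $(-1,p^-_w)$ lies in $C^\circ$ and is orthogonal to $(1,p^+_w)$. The reflection for $C$ therefore maps
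$$\big(0,\ 2\nu\cos\vartheta\,\varphi(w),\ 0\big)\ \mapsto\ \big(2,\ 0,\ 2\nu\sin\vartheta\,\varphi(\pi w)\big).$$
That is, it realizes $\varphi(w)\mapsto\varphi(\pi w)$ with loss $1-\tan^2\vartheta<32/33$.

*One evaluation of $\pi$ answers a query.* It suffices to compute $P_{C^\circ}x$. The cone $C^\circ$ consists of those points of $C_0^\circ=\{(-t,z):\|z\|\le\nu t\}$ that satisfy $\langle z,p^+_w\rangle\le t$ for all $w$.

Suppose that constraint $w$ is tight or violated at a nonzero point of $C_0^\circ$. Then the angle between $z$ and $p^+_w$ is at most $\arccos\nu^{-2}=2\vartheta$. Hence, the angle between $z$ and $(\varphi(w),0)$ is at most $30^\circ$. Since $c<1/2$, at most one word has this last property. We call it the *candidate* of the point. It does not depend on $\pi$.

We project $x$ onto $C_0^\circ$ and evaluate $\pi$ at the state of the candidate $w$, if there is one. If no constraint is violated, we have found $P_{C^\circ}x$. Otherwise, we project $x$ onto the part of $C_0^\circ$ that satisfies constraint $w$. This constraint is tight at the new projection. Hence, the new projection is zero or has the candidate $w$. In both cases, it satisfies all other constraints and equals $P_{C^\circ}x$.

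*Reducing the loss.* By Lemma 1(b), we map $\varphi(w)$ to $\varphi(w)\otimes\varphi(w)$ with loss $c$. We then apply the lossy step, branching on the first factor. By Equation (2), the flags form a multiple of $\varphi(w)$. The output is a multiple of $\varphi(w)\otimes\varphi(\pi w)$, whose first factor we discard.

We repeat this $O(\log k)$ times on the flags, join the outputs, and discard the rest. The loss is at most $33c+1/(8k)\le1/(4k)$. This gives Step, and none of the weights depends on $\pi$.

*Size.* Theorem 2 applies with $B=L^{O(a)}$, so the width is $L^{O(a)}$. Since $Jm^2\le k^2L^7\le k^{2+7/a}$, the length is at most $K_0^{2+7/a}L^{O(a)}\le T$. We pad the network with identity maps and start from $x^0=\varphi(0)$. Final vectors for different values of $\pi^K(0)$ are more than $1$ apart. Hence, a successful algorithm finds $\pi^K(0)$ with fewer than $K$ rounds of $Q=T^{O(1)}$ evaluations of $\pi$.

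*Pointer chasing.* The rest is standard. Let $v^0=0$, and let $v^1,\dots,v^K\in\{0,1\}^s$ be independent and uniform. These strings are distinct except with probability at most $K^22^{-s}$. In that case, let $\pi(v^{j-1})=v^j$ for $j\in[K]$, and let $\pi$ be zero elsewhere.

We count the output of the algorithm as a query in round $K$. Consider the modified run in which round $j$ is answered as if $\pi$ vanished outside $\{v^0,\dots,v^{j-1}\}$. In this run, the queries of round $j$ are independent of $v^j,\dots,v^K$. Hence, the probability that some round $j$ hits one of these strings is at most $K^2Q\,2^{-s}=o(1)$. Without such a hit, the modified run coincides with the true run, and the output differs from $v^K$. ∎

## Conclusion

We have determined the exponent of the parallel depth of non-negative least squares, assuming that iterated computations on a small state are sequential. A sequential subroutine such as the Cauchy point computation can be replaced, but a depth of $\min\{n,\kappa\}^{1/2-o(1)}$ is forced by the bounds themselves. Interior-point methods and the accelerated projected gradient method attain it.

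These results concern the asymptotic worst case, and the $o(1)$ terms decay slowly. They are consistent with the 30 to 40 iterations that Laue, Blacher, and Giesen observed on random data. Under Hypothesis S, any proof of such iteration counts has to use properties of the data beyond sparsity, small bandwidth, or polynomial conditioning.
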